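# Online Learning of Partitions without the Interaction Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In online coalition formation, a learner repeatedly partitions a changing set of agents before seeing their preferences. For additively separable hedonic games, Cohen and Agmon [2024] bound the dynamic regret by $\mathcal I^T+O(\mathcal S_\star^T)$, where $\mathcal S_\star^T$ is a path-length and $\mathcal I^T$ is an *interaction term*. The latter can be linear in the horizon $T$ even when the game never changes. We dispense with it in two ways.

Suppose that at most $m$ of $n$ agents are present in each round and that disutilities are bounded by $W$. First, we give a *polynomial-time* learner whose regret against every sequence of partitions with path-length $\mathcal S$ is
$$O\Big(Wm^2T/\sqrt{\log(nT)}+Wm^{3/2}\sqrt{T(n+\sqrt n\,\mathcal S)}\Big).$$
This holds for any bounds on the number and size of coalitions. When sizes are unbounded, the second term is minimax optimal. The first term disappears when $m=O(\log(nT))$, and in general some term $T/\mathrm{polylog}(T)$ is necessary under a standard complexity assumption.

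Second, for unbounded coalition sizes and unrestricted computation, we attain dynamic regret $O(Wm(n+\sqrt n\,\mathcal S_\star^T)\log^3 n)$ against the optimal partitions of the individual rounds. This bound has no further dependence on $T$ and is optimal up to the logarithmic factor.

## 1 Introduction

A hospital divides the nurses on duty into teams at the start of every shift. The roster differs from day to day, and it becomes clear only during a shift who works well with whom. Working relationships also change, usually slowly. A good scheduler should eventually do almost as well as one who knows each day's relationships in advance, and should pay only for the changes that occur.

Cohen and Agmon [2024] formalized such situations as online learning in *additively separable hedonic games* (ASHGs). Their main theorem (Theorem 4 there) rounds a fractional gradient method and bounds its dynamic regret by $\mathcal I^T+O(\mathcal S_\star^T)$. The interaction term $\mathcal I^T$ pays for the rounding, and their only general bound on it is $O(T)$. For their algorithm it is in fact a constant fraction of the total absolute disutility (Remark 1). The theorem therefore does not give sublinear regret, even for a fixed game.

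In this paper, we determine what can replace this term. We start with lower bounds (Section 4). We then give a learner that, for any $r\ge1$, spends time $2^{O(r)}\mathrm{poly}(n,T)$ and has regret at most
$$34\,\frac{Wm^2T}{\sqrt r}\,\mathbb 1_{m>r}+16\,Wm^{3/2}\sqrt{T(n+6\sqrt n\,\mathcal S)}$$
against all sequences of partitions simultaneously (Theorem 4). Taking $r$ logarithmic gives ***sublinear*** dynamic regret in polynomial time whenever the path-length is sublinear. The bound does not depend on the number of coalitions, and it covers bounded coalition sizes, which the earlier theorem excludes.

Finally, we show that without a limit on computation the interaction term can be ***removed***, with a nearly optimal coefficient on the path-length (Theorem 5). The key is that the coalitions of $O(1/\delta)$ random agents suffice to distinguish an optimal partition from one that is worse by $\delta Wm^2$. Estimating the cost directly would use $\Theta(1/\delta^2)$ agents.

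## 2 Related Work

Hedonic games are due to Drèze and Greenberg [1980], and ASHGs to Bogomolnaia and Jackson [2002]. Their welfare has been studied offline [Bullinger *et al.*, 2025] and under irrevocable online arrivals [Flammini *et al.*, 2021]. The learning model is that of Cohen and Agmon [2024]. Their later work [2025a; 2025b] treats selfish agents and Nash stability, which is a different objective.

Closest to our first learner is *online local learning*, where two items are labeled in each round [Hazan *et al.*, 2012; Christiano, 2014; Awasthi *et al.*, 2015]. With $k$ labels and general payoffs, static regret $O(\sqrt{nkT})$ is attainable there. We borrow Christiano's log-determinant regularizer. With only two agents present, a relaxed prediction can be played directly. With $m$ agents it need not correspond to any distribution over partitions.

To handle this, we adapt the idea of either decomposing a point into feasible actions or separating it from them. It comes from online optimization with approximation oracles [Kakade *et al.*, 2009; Garber, 2017; Hazan *et al.*, 2018], where it yields multiplicative static regret. Our oracle builds on the sampling and linear programming scheme of Arora *et al.* [1999]. Randomized schemes for additive error $\varepsilon m^2$ are known with exponential part $2^{O(\log k/\varepsilon^2)}$ [Mathieu and Schudy, 2008; Yaroslavtsev, 2014]. Ours is deterministic, respects size bounds, and removes $\log k$ for the ASHG objective.

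Path-length bounds go back to Zinkevich [2003], and we adapt to an unknown path-length as Zhang *et al.* [2018] do. Generic methods lose polynomial factors in our setting, even with exponential time. Exponential weights gives static regret $O(Wm^2\sqrt{nT\log k})$, and gradient descent on co-membership matrices gives $O(Wmn\sqrt T)$, whereas we show that the optimum is $\Theta(Wm^{3/2}\sqrt{nT})$. Likewise, tracking the best expert [Herbster and Warmuth, 1998] loses a factor of about $m$ relative to Theorem 5.

The proof of that theorem uses the information-theoretic analysis of posterior sampling [Russo and Van Roy, 2016], combined with minimax duality as in [Bubeck *et al.*, 2015]. It also updates only after mistakes, as in [Littlestone, 1988].

## 3 Online Learning of Partitions

Let $N=[n]$ be the set of agents. The learner knows $T$, $W$, and integers $2\le m\le n$, $2\le k\le n$ and $\alpha$ with $\alpha k\ge m$. An *assignment* is a map $u:N\to[k]$. It is *feasible* for $Q\subseteq N$ if each label is given to at most $\alpha$ agents of $Q$, and it then induces an $(\alpha,k)$-partition of $Q$. Round $t\in[T]$ proceeds as follows:

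1. The adversary announces a set $N^t\subseteq N$ of at most $m$ agents.
2. The learner chooses a distribution $q^t$ over assignments feasible for $N^t$ and draws one.
3. Without seeing the draw, the adversary reveals disutilities $d_i^t(j)\in[-W,W]$ for distinct $i,j\in N^t$.
4. For the drawn assignment $v$, the learner pays the social cost $\mathrm{sc}(v,\mathbf d^t)=\sum_{i\ne j\in N^t:\,v(i)=v(j)}d_i^t(j)$.

This problem is called $(\alpha,k)$-OP, or $k$-OP when $\alpha=n$.

Let $Y(u)\in\{0,1\}^{n\times k}$ be the incidence matrix of $u$, and let $X(u)=Y(u)Y(u)^\top$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. The principal submatrix of $M$ on $Q$ is $M[Q]$, and objects indexed by $Q$ are padded with zeros when needed.

Let $\mathcal B_Q$ be the set of symmetric matrices on $Q$ with zero diagonal and entries in $[-1,1]$. The matrix $D^t\in\mathcal B_{N^t}$ with $D^t_{ij}=(d_i^t(j)+d_j^t(i))/(2W)$ satisfies $\mathrm{sc}(u,\mathbf d^t)=W\langle D^t,X(u)\rangle$.

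A *comparator* is a sequence $\mathbf u=(u^1,\dots,u^T)$ with $u^t$ feasible for $N^t$. Its path-length and the regret against it are
$$\mathcal S(\mathbf u)=\sum_{t=2}^T\|Y(u^t)-Y(u^{t-1})\|_F,\qquad \mathcal R^T(\mathbf u)=\sum_{t=1}^T\big(\mathbb E_{v\sim q^t}\,\mathrm{sc}(v,\mathbf d^t)-\mathrm{sc}(u^t,\mathbf d^t)\big).$$
Constant comparators give the *static regret*. Comparators in which every $u^t$ is cost-minimal give the *dynamic regret* $\mathcal R^T$.

Among the latter comparators, let $\mathcal S_\star^T$ be the least path-length. Let $\mathcal P_\star^T$ be the least number of *moves*, that is, of pairs $(i,t)$ with $u^t(i)\ne u^{t-1}(i)$. A step with $p\le n$ moves has length $\sqrt{2p}$, so $\mathcal P_\star^T\le\sqrt{n/2}\,\mathcal S_\star^T$. We measure path-length on the integral partitions that define the regret, whereas Cohen and Agmon measure it on the optima of their relaxation.

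Our learners compute $q^t$ deterministically from the history, and our upper bounds hold for every input sequence. They therefore cover adaptive adversaries.

**Remark 1. (The Interaction Term)** *Algorithm 1 of Cohen and Agmon [2024], as stated, never leaves its starting point $y_{i,\ell}=1/k$. The constraints of their program (3) force $\mathbf x=\mathbf y$. At the uniform point, their dual (4) has constraints $c_i+\mu_{i,\ell}=\lambda_i+\gamma_{i,\ell}$ with $c_i=\sum_jd_j^t(i)$, so its objective equals $\frac1k\sum_{i,\ell}(c_i-\gamma_{i,\ell})$. Every optimum thus has $\gamma=0$. Hence $\mu_{i,\ell}$ does not depend on $\ell$, and the projection undoes the gradient step. It follows that*
$$\mathcal I^T=(1-1/k)\sum_t\sum_{i\ne j}|d_i^t(j)|.$$
*Every learner, including ours, therefore has $\mathcal R^T\le2\mathcal I^T$. When all disutilities equal $-W$, their mechanism has regret $\Omega(Wm^2T)$ although $\mathcal S_\star^T=0$.*

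## 4 Hardness of Attaining Low Regret

We begin with bounds that hold regardless of running time.

**Theorem 1.** *Let $\alpha\ge m$ and $S\ge0$. For every learner:*

1. *There are an input and a comparator with $\mathcal S(\mathbf u)\le S$ such that the expected regret is at least $\frac W{25}\min\{m^2T,\ m^{3/2}\sqrt{T(n+\sqrt nS)}\}$.*
2. *There is an input with $\mathcal S_\star^T\le S$ such that the expected dynamic regret is at least $\frac W{30}\min\{m^2T,\ m(n+\sqrt nS)\}$.*

*Proof.* Take $\lfloor n/m\rfloor$ disjoint groups of $m$ agents. Split each into two nearly equal halves, with $h=\lfloor m^2/4\rfloor\ge m^2/5$ pairs across the halves. Make $1+\lfloor S/\sqrt{2n}\rfloor$ passes over the groups, stopping early if $T$ visits have been made. The number $K\le T$ of visits satisfies
$$K\ge\min\{T,\ (n+\sqrt nS)/(6m)\}.$$

Each visit lasts $L\le T/K$ rounds, during which only the visited group is present. In each such round, all disutilities across the halves equal $\sigma_tW$ for a fresh uniform sign $\sigma_t$. All other disutilities, including those of leftover rounds, are zero. The learner's expected cost is zero.

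During a visit, the comparator joins the halves if the signs of that visit have negative sum, and separates them otherwise. It can be kept constant within each pass, so its path-length is at most $S$. Its expected cost per visit is $-Wh\,\mathbb E|\sigma_1+\dots+\sigma_L|$.

For the first claim, take $L=\lfloor T/K\rfloor$. By Khintchine's inequality, the expected regret is at least $KWh\sqrt{L/2}\ge Wm^2\sqrt{KT}/10$. For the second, take $L=1$. The comparator is then cost-minimal in every round, and the expected regret is $KWh$. In both cases, some choice of signs attains the expectation. □

Efficient learners face a further obstacle. We record it using the usual online-to-offline argument, which Cohen and Agmon also employ.

**Theorem 2.** *Consider learners for $2$-OP that run in time $\mathrm{poly}(n,T)$, on inputs with $m=n$, $W=1$ and $\mathcal S_\star^T=0$.*

1. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none has expected dynamic regret $\mathrm{poly}(n)\,T^{1-\delta}$ for a constant $\delta>0$.*
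2. *Suppose that, for some $\delta>0$, 3SAT formulas of size $z$ cannot be decided in randomized time $2^{O(z^\delta)}$. Then, for some constant $c$, none has expected dynamic regret $O(n^2T/\log^cT)$.*

*Proof.* Present the adjacency matrix of a fixed graph as the disutilities in every round. The social cost is twice the number of uncut edges. If the expected regret is at most $T/4$, then the best partition played is a maximum cut with probability at least $3/4$.

In the first case, this happens for $T=\mathrm{poly}(n)$. In the second, it happens for $T=2^{O(n^{2/c})}$. Since 3SAT reduces to Max-Cut in polynomial time, a large enough $c$ contradicts the assumption. □

## 5 Relaxed Online Partitions

In this section, we reduce online learning to the approximation of a single game. A *solver with error $\beta$* is a deterministic algorithm that, given $|Q|\le m$ and $A\in\mathcal B_Q$, returns a feasible $u$ for which $\langle A,X(u)\rangle$ is within $\beta$ of the minimum.

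Our solver guesses each agent's disutility for each optimal coalition from a sample. Smaller coalitions receive fewer samples, which makes the number of guesses independent of $k$.

**Lemma 1.** *For every integer $r\ge1$, there is a solver with error $34m^2\mathbb 1_{m>r}/\sqrt r$ and running time $2^{O(r)}\mathrm{poly}(n)$.*

*Proof.* Let $s=|Q|$. If $s\le r$, dynamic programming over subsets finds an optimum in time $3^s\mathrm{poly}(n)$. Assume that $s>r$.

*A linear program.* Let $\mathcal K$ be the set of nonnegative $s\times k$ matrices with row sums $1$ and column sums at most $\alpha$, and put $F(x)=\langle x,Ax\rangle$. For a guess $g\in\mathbb R^{s\times k}$, define
$$F_g(x)=\langle x,g\rangle+\sum_i\max_\ell(Ax-g)_{i\ell},\qquad e_g(x)=\sum_i\max_\ell|(Ax-g)_{i\ell}|.$$
On $\mathcal K$ we have $F\le F_g\le F+2e_g$, and minimizing $F_g$ is a linear program. Let $x^*$ be an optimal integral point. Then a minimizer $x$ of $F_g$ satisfies
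$$F(x)\le F(x^*)+2e_g(x^*).\tag{1}$$

*The guesses.* Choose a prime $p\in[s,2s]$ and identify $Q$ with a subset of $\mathbb F_p$. The other field elements are dummies with zero entries in $A$. Let $k'=\min\{k,\lfloor\sqrt r\rfloor\}$ and $r_\ell=\lceil r/\sqrt\ell\rceil$.

Enumerate all polynomials $\phi$ of degree at most $3$ over $\mathbb F_p$, and all words $w\in\{0,\dots,k'\}^r$ with $\sum_a\sqrt{w_a}\le6r$. For each pair, set
$$g_{i\ell}=\frac p{r_\ell}\sum_{a:\,w_a=\ell}A_{i,\phi(a)}\qquad(\ell\in[k]).$$
There are $p^4$ polynomials and at most $e^{6r}\big(\sum_{\ell\ge0}e^{-\sqrt\ell}\big)^r\le(3e^6)^r$ words.

*Some guess is good.* Order the coalitions $C_1,C_2,\dots$ of $x^*$ by decreasing size, and let $\rho_\ell=|C_\ell|/p\le1/\ell$. For a uniform $\phi$, the values $\phi(1),\dots,\phi(r)$ are uniform and 4-wise independent. Put $w_a=\ell$ if $\phi(a)\in C_\ell$, $\ell\le k'$ and $a\le r_\ell$, and put $w_a=0$ otherwise. Then
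$$\mathbb E\sum_a\sqrt{w_a}=\sum_{\ell\le k'}r_\ell\rho_\ell\sqrt\ell\le2r.$$

For $\ell\le k'$, the entry $(g-Ax^*)_{i\ell}$ is $p/r_\ell$ times a sum of $r_\ell$ centered, 4-wise independent variables. Each has absolute value at most $2$ and variance at most $\rho_\ell$. Hence
$$\mathbb E(g-Ax^*)_{i\ell}^4\le p^4\Big(\frac{4\rho_\ell}{r_\ell^3}+\frac{3\rho_\ell^2}{r_\ell^2}\Big)\le\frac{7p^4\rho_\ell}{r^2},$$
where we used $\ell^{3/2}\le r$ and $\ell\rho_\ell\le1$. Summing over $\ell$ gives $\mathbb E\max_{\ell\le k'}|(g-Ax^*)_{i\ell}|\le7^{1/4}p/\sqrt r\le4s/\sqrt r$.

For $\ell>k'$, the error is at most $|C_\ell|\le s/\sqrt r$. Thus $\mathbb Ee_g(x^*)\le5s^2/\sqrt r$. By two applications of Markov's inequality, some $\phi$ has both $\sum_a\sqrt{w_a}\le6r$ and $e_g(x^*)\le15s^2/\sqrt r$. By (1), the solution $x$ with the smallest $F$-value over all guesses satisfies $F(x)\le F(x^*)+30s^2/\sqrt r$.

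*Rounding.* Round the rows of $x$ independently to obtain $x'$. Since $A$ has zero diagonal, $\mathbb EF(x')=F(x)$. Let $z_\ell$ and $c_\ell\le\alpha$ be the column sums of $x'$ and $x$. Then $\Sigma=\sum_\ell(z_\ell-c_\ell)^2$ has $\mathbb E\Sigma\le s$.

Move surplus agents from overfull coalitions to coalitions with room, which is possible because $\alpha k\ge s$. A move out of coalition $\ell$ changes $F$ by at most $2(z_\ell+\alpha)\le4z_\ell$. The total change is therefore at most
$$4\sum_\ell z_\ell|z_\ell-c_\ell|\le4s\sqrt\Sigma\le2s^{3/2}+2\sqrt s\,\Sigma.$$
Apply the method of conditional expectations to the quadratic polynomial $F(x')+2\sqrt s\,\Sigma$. This gives a deterministic rounding with loss at most $4s^{3/2}\le4s^2/\sqrt r$. □

### 5.1 Rounding or Separating

The learner will maintain a matrix $Z$ of tentative co-membership values. The next lemma either rounds $Z$ for all possible disutilities at once, or certifies that $Z$ should be corrected.

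**Lemma 2.** *Let $|Q|\le m$, and let $Z$ be a symmetric matrix on $Q$ with $\|Z\|\le4m$. With at most $25m^2T^2$ calls to a solver with error $\beta$, one can find either*

1. *a matrix $A\in\mathcal B_Q$ with $\langle A,Z-X(u)\rangle\ge m^2/T$ for every feasible $u$, or*
2. *a distribution $q$ over feasible assignments with $\langle A,\mathbb E_{v\sim q}X(v)-Z\rangle\le\beta+2m^2/T$ for every $A\in\mathcal B_Q$.*

*Proof.* Put $J=25m^2T^2$, $\theta=1/(25m^2T)$ and $A_1=0$. For $j=1,\dots,J$, let $v_j$ be the solver's answer on $A_j$, and let $G_j=X(v_j)[Q]-Z$.

If $\langle A_j,G_j\rangle>\beta+m^2/T$, return $-A_j$. The solver's guarantee gives the first alternative. Otherwise, let $A_{j+1}$ be the Euclidean projection of $A_j+\theta G_j$ onto $\mathcal B_Q$.

Suppose that all $J$ steps are completed, and fix $A\in\mathcal B_Q$. We have $\|A\|_F\le m$ and $\|G_j\|_F\le5m^2$. Telescoping $\|A_j-A\|_F^2$ yields
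$$\sum_j\langle A-A_j,G_j\rangle\le\frac{m^2}{2\theta}+\frac{25\theta Jm^4}2=\frac{Jm^2}T.$$
Hence the uniform distribution on $v_1,\dots,v_J$ satisfies the second alternative. □

### 5.2 An Efficient Algorithm with Sublinear Regret

Algorithm 1 stores a positive definite matrix $H$ over all agents. It corrects $H$ until the block of $H^{-1}$ on the present agents can be rounded.

> **Algorithm 1: Log-Determinant Descent with Corrections**
>
> **Input:** A step size $0<\eta\le1/8$ and a solver.
>
> Initialize $H=I_n$. Throughout, $M$ denotes $H^{-1}$. At each time $t$:
>
> 1. Receive $N^t$. Repeat the first applicable rule until $q^t$ is defined:
>    - (a) If $M$ has a unit eigenvector $x$ with eigenvalue $\mu<1/2$, add $-xx^\top/2$ to $H$.
>    - (b) If $M[N^t]$ has a unit eigenvector $x$ with eigenvalue $\mu>4$, add $xx^\top/(4\mu)$ to $H$.
>    - (c) Apply Lemma 2 to $Z=mM[N^t]$. If it returns a matrix $A$, add $A/(32mT)$ to $H$. If it returns a distribution, call it $q^t$ and put $Z^t=Z$.
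> 2. Play $q^t$, observe $D^t$, and add $\eta D^t/m$ to $H$.

**Lemma 3.** *Algorithm 1 makes $O(nT^3)$ updates. For every comparator $\mathbf u$, with $B=(n+6\sqrt n\,\mathcal S(\mathbf u))/m$, it satisfies*
$$\mathcal R^T(\mathbf u)\le\beta WT+Wm^2(B/\eta+16\eta T+2).$$

*Proof.* During round $t$, let $V=I+X(u^t)/m$ and consider the potential
$$\Phi=\langle H,V\rangle-\ln\det H-n.$$
Initially $\Phi=n/m$. Since $V\succeq I$, we have $\Phi\ge\operatorname{tr}H-\ln\det H-n\ge0$ whenever $H\succ0$.

Write $\|G\|_M=\|M^{1/2}GM^{1/2}\|_F$. If $\|G\|_M\le1/2$, then $H+G\succ0$. Apply $\ln(1+\lambda)\ge\lambda-\lambda^2$ to the eigenvalues of $M^{1/2}GM^{1/2}$. This shows that adding $G$ to $H$ changes $\Phi$ by at most
$$\langle G,V-M\rangle+\|G\|_M^2.\tag{2}$$

We now bound each kind of change.

- In rule (a), $x^\top Vx\ge1$ and $\|G\|_M=\mu/2<1/4$. So (2) is at most $-1/4+1/16$.
- In rule (b), $x^\top Vx\le2$ because $|N^t|\le m$, and $\|G\|_M=1/4$. So (2) is at most $(2-\mu)/(4\mu)+1/16\le-1/16$.
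- In rule (c) and in step 2, we have $\|M[N^t]\|\le4$ and $G$ is supported on $N^t$. Thus $\|G\|_M^2=\operatorname{tr}(MGMG)\le16\|G\|_F^2$. Also, $G$ has zero diagonal, so $\langle G,V-M\rangle=\langle G,X(u^t)-Z\rangle/m$. In rule (c), (2) is therefore at most $-\frac1{32T^2}+\frac1{64T^2}$. In step 2, it is at most $\frac\eta{m^2}\langle D^t,X(u^t)-Z^t\rangle+16\eta^2$.
- Between rounds, the comparator's incidence matrix changes from $Y$ to $Y'$. Rule (a) did not apply just before step 2, so now $\|H\|\le2+\eta\le3$. The potential changes by $\frac1m\langle H(Y'+Y),Y'-Y\rangle\le\frac{6\sqrt n}m\|Y'-Y\|_F$.

The increases total $O(n)$ per round, while each correction lowers $\Phi$ by at least $1/(64T^2)$. This bounds the number of updates. Summing all changes and using $\Phi\ge0$ gives
$$\sum_t\langle D^t,Z^t-X(u^t)\rangle\le m^2(B/\eta+16\eta T).$$
By Lemma 2, replacing $Z^t$ with $\mathbb E_{v\sim q^t}X(v)$ adds at most $\beta+2m^2/T$ per round. □

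Since $\Phi=O(nT)$, the eigenvalues of $H$ stay between $e^{-O(nT)}$ and $O(nT)$. Polynomial precision therefore suffices, and we suppress it in running times.

**Theorem 3.** *Given a solver with error $\beta$, there is a learner for $(\alpha,k)$-OP that uses $\mathrm{poly}(n,T)$ time and solver calls and, for all comparators $\mathbf u$ simultaneously, satisfies*
$$\mathcal R^T(\mathbf u)\le\beta WT+16\,Wm^{3/2}\sqrt{T\big(n+6\sqrt n\,\mathcal S(\mathbf u)\big)}.$$

*Proof.* Run copies of Algorithm 1 with $\eta_j=\min\{1/8,\,2^j/(8\sqrt T)\}$ for $1\le j\le\lceil\log_2T\rceil+1$. Their expected costs, divided by $Wm^2$, lie in $[-1,1]$. Mix their distributions by exponential weights, with rate $1/\sqrt T$ and prior proportional to $2^{-j}$. By the standard bound [Cesa-Bianchi and Lugosi, 2006, Chapter 2], the mixture's total cost exceeds that of copy $j$ by at most $Wm^2\sqrt T(j\ln2+1/2)$.

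Let $B\ge1$ be as in Lemma 3. If $B\ge T/4$, the trivial bound $Wm^2T\le2Wm^2\sqrt{BT}$ suffices. Otherwise, choose $j$ with $\sqrt B<2^j\le2\sqrt B$. Then $B/\eta_j+16\eta_jT\le12\sqrt{BT}$ and $j\ln2\le\sqrt B$. The regret is thus at most $\beta WT+16Wm^2\sqrt{BT}$. □

We can now state our main result.

**Theorem 4.** *For every integer $r\ge1$, there is a learner for $(\alpha,k)$-OP with running time $2^{O(r)}\mathrm{poly}(n,T)$ such that, for all comparators $\mathbf u$,*
$$\mathcal R^T(\mathbf u)\le34\,\frac{Wm^2T}{\sqrt r}\,\mathbb 1_{m>r}+16\,Wm^{3/2}\sqrt{T\big(n+6\sqrt n\,\mathcal S(\mathbf u)\big)}.$$
*In particular,*
$$\mathcal R^T\le42\,\frac{Wm^2T}{\sqrt r}+8\sqrt r\,Wm\big(n+6\sqrt n\,\mathcal S_\star^T\big).$$

*Proof.* Combine Lemma 1 with Theorem 3. The second bound follows from the AM–GM inequality. □

**Remark 2.** *For $r=\Theta(\log(nT))$, the learner runs in polynomial time, and for fixed $n$ and $W$ its regret is $o(T)$ whenever the path-length is $o(T)$. Theorem 1 shows that this condition on the path-length is needed. Under the assumption of Theorem 2(2), the first term can be improved by at most a power of $\log T$.*

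*For $r=m$, the first term vanishes. Together with Theorem 1, this shows that the minimax regret of $k$-OP against comparators of path-length at most $S$ is*
$$\Theta\Big(W\min\big\{m^2T,\ m^{3/2}\sqrt{T(n+\sqrt nS)}\big\}\Big)$$
*for all $n,m,k,T$ and $S$. It is attained in polynomial time when $m=O(\log(nT))$.*

## 6 Horizon-Free Dynamic Regret for $k$-OP

So far, we have not used the fact that the comparator in $\mathcal R^T$ is optimal in every round. We now exploit it for $k$-OP, without limiting computation.

By adding absent agents with zero disutilities, we may assume that $|N^t|=m$. For $D\in\mathcal B_Q$ with $|Q|=m$, put $F(y)=\langle y,Dy\rangle/m^2$ for $y\in\mathbb R^{Q\times k}$. Let $F_\star$ be its minimum over incidence matrices. Since $F$ is affine in each row, $F_\star$ is also its minimum over fractional assignments. If $u$ has incidence matrix $y$ on $Q$, its *excess* is $f(u)=F(y)-F_\star\in[0,1]$.

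**Lemma 4.** *Let $0<\delta\le1$ and $0<\varepsilon\le1/4$. There is a test that knows $D$ and reads $u$ at $O(\log(1/\varepsilon)/\delta)$ independent uniform agents of $Q$. It flags $u$ with probability at most $\varepsilon$ if $f(u)=0$, and with probability at least $1-\varepsilon$ if $f(u)\ge\delta$.*

*Proof.* Let $g=Dy/m$, and let $h_i=g_{i,u(i)}-\min_\ell g_{i\ell}\in[0,1]$. We first show that
$$\frac1m\sum_ih_i^2\le2f(u).\tag{3}$$
Move a fraction $h_i/2$ of each agent $i$ to a label minimizing $g_{i\ell}$, and call the resulting change $\Delta$. Since $\|D\|\le m$,
$$F(y+\Delta)-F(y)\le\frac2m\langle\Delta,g\rangle+\frac1m\|\Delta\|_F^2=-\frac1{2m}\sum_ih_i^2.$$
As $F(y+\Delta)\ge F_\star$, this proves (3).

*The estimator.* Draw agents $j_1,\dots,j_b$ and $i_1,\dots,i_b$. With $E_{j,\ell}$ denoting a matrix unit, define
$$\hat y=\frac mb\sum_aE_{j_a,u(j_a)},\qquad\hat g=D\hat y/m,\qquad\hat h_i=\hat g_{i,u(i)}-\min_\ell\hat g_{i\ell}.$$
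The sampled labels determine
$$\hat F=\frac2m\sum_i\min_\ell\hat g_{i\ell}+\frac2b\sum_a\hat h_{i_a}-F(\hat y).$$
From $F(y)=\frac2m\langle y,\hat g\rangle-F(\hat y)+F(\hat y-y)$, we obtain
$$\hat F-F(y)=2\Big(\frac1b\sum_a\hat h_{i_a}-\frac1m\sum_i\hat h_i\Big)-F(\hat y-y).\tag{4}$$

*Its error.* For each $i$, we have $\mathbb E\max_\ell(\hat g_{i\ell}-g_{i\ell})^2\le\sum_\ell\operatorname{Var}\hat g_{i\ell}\le1/b$. Hence $\mathbb E\hat h_i^2\le2h_i^2+8/b$. Given $j_1,\dots,j_b$, the first term of (4) has mean zero. By (3), its second moment is at most $16f(u)/b+32/b^2$.

For the second term, put $\xi_a=mE_{j_a,u(j_a)}-y$ and $\kappa_{aa'}=\langle\xi_a,D\xi_{a'}\rangle/m^2$. Then $F(\hat y-y)=b^{-2}\sum_{a,a'}\kappa_{aa'}$ and $|\kappa_{aa'}|\le4$. The $\xi_a$ are independent and centered, so the variables $\kappa_{aa'}$ with $a<a'$ are orthogonal. The $L^2$ norm of $F(\hat y-y)$ is thus at most $(4+\sqrt{32})/b\le10/b$. Altogether,
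$$\mathbb E(\hat F-F(y))^2\le16f(u)/b+132/b^2.$$

Take $b=\lceil300/\delta\rceil$, and flag if $\hat F-F_\star\ge\delta/2$. By Chebyshev's inequality, the error probability in either case is at most $64/300+528/300^2<1/4$. A majority of $O(\log(1/\varepsilon))$ repetitions completes the proof. □

Next, we turn this test into a learner for short sequences. Let $f_t$ be the excess in round $t$, and define its rounded version
$$\Lambda_t(u)=\frac1m\mathbb 1_{f_t(u)>0}+\sum_{j=1}^{\lceil\log_2m\rceil}2^{1-j}\,\mathbb 1_{f_t(u)\ge2^{-j}}.$$
Then $f_t\le\Lambda_t\le3$. Call a sequence of rounds *calm* if it admits cost-minimal assignments with at most $n$ moves in total.

**Lemma 5.** *There is an absolute constant $C$ with the following property. For every $T_0\ge\max\{n,4\}$, some learner satisfies*
$$\sum_t\mathbb E_{v\sim q^t}\Lambda_t(v)\le\Gamma:=C\,\frac nm\log(2m)\log^2T_0$$
*on every calm sequence of at most $T_0$ rounds.*

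*Proof.* Call $(N^t,\Lambda_t)$ the *type* of a round. There are finitely many types, and a type determines the cost-minimal assignments. We may therefore replace each $D^t$ by a fixed representative of its type. By appending zero games, we may also assume that the length is exactly $T_0$.

We now have a finite zero-sum game. By the minimax theorem, it suffices to achieve expected loss at most $\Gamma$ against each known distribution over calm sequences. The per-round marginals of an optimal mixed strategy then give the distributions $q^t$.

Fix such a distribution, and attach to each sequence a comparator $\mathbf u$ witnessing that it is calm. Let $\mathcal F_t=(N^1,D^1,\dots,D^{t-1},N^t)$. The learner plays an independent draw $v^t$ from the law of $u^t$ given $\mathcal F_t$.

*One sample for all rounds.* Fix $\delta$ and set $\varepsilon=1/T_0$. Let $b'=O(\log T_0/\delta)$ be the number of agents read in Lemma 4, increased if necessary so that $b'\ge4\ln T_0$. For the analysis, let $R\subseteq N$ contain each agent independently with probability $\rho=\min\{1,2b'/m\}$, independently of everything else.

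By the Chernoff bound, $|R\cap N^t|\ge\min\{b',m\}$ with probability at least $1-\varepsilon$. In that event, the test can be run using only labels in $R$. To do so, draw $b'$ independent uniform agents of $N^t$ and map the distinct ones into $R\cap N^t$ by a uniform injection. Given its size, $R\cap N^t$ is a uniform subset, so the resulting agents are again independent and uniform in $N^t$. If $R\cap N^t$ is too small, do not flag.

Let $p_0$ and $p_1$ be the probabilities that this test flags $u^t$ and $v^t$, respectively. Then $p_0\le\varepsilon$ and $p_1\ge\frac12\Pr[f_t(v^t)\ge\delta]$.

*Information gained.* Let $I_t=I(u^t|_R\,;D^t\mid\mathcal F_t,R)$. This is the relative entropy of the law of $(\mathcal F_t,R,D^t,u^t|_R)$ with respect to that of $(\mathcal F_t,R,D^t,v^t|_R)$. By data processing and the variational formula for relative entropy, applied to minus the indicator of a flag,
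$$I_t\ge-p_0-\ln\big(1-(1-e^{-1})p_1\big)\ge p_1/2-p_0.$$
Thus $\Pr[f_t(v^t)\ge\delta]\le4(I_t+\varepsilon)$.

*Information available.* By the chain rule, $\sum_tI_t$ is at most the entropy of $\mathbf u|_R$ given $R$. The sequence $\mathbf u|_R$ is described by its initial labels and by the time, agent and new label of each move. The expected size of $R$ is $\rho n$, and the expected number of moves within $R$ is at most $\rho n$. The entropy is hence at most
$$\rho n\ln k+\rho n\ln(2nkT_0)+\ln2=O(\rho n\log T_0).$$
Consequently,
$$\sum_t\Pr[f_t(v^t)\ge\delta]=O\Big(\frac n{m\delta}\log^2T_0\Big).$$

The same argument, with $R=N$ and the exact test for $f_t>0$, gives $\sum_t\Pr[f_t(v^t)>0]=O(n\log T_0)$. Substituting these bounds into the definition of $\Lambda_t$ proves the lemma. □

It remains to remove the limits on the length and on the number of moves.

**Mechanism 1. (Conservative Restarts)** *Let $T_0=n^c$, where the absolute constant $c$ is large enough that $T_0\ge\max\{n,4,m^3\Gamma+1\}$. Run the learner of Lemma 5 on the* recorded *rounds only. In round $t$:*

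1. *Obtain its distribution $q$ for $N^t$. Identify each assignment with its vector of $\binom m2$ co-membership indicators on $N^t$.*
2. *Start with $\mathcal V=\mathbb R^{\binom m2}$. While some proper, possibly empty, affine subspace $\mathcal V'\subset\mathcal V$ has $q(\mathcal V\setminus\mathcal V')<1/m^2$, replace $\mathcal V$ by $\mathcal V'$.*
3. *Play $q$ conditioned on $\mathcal V$. Record the round if this distribution turns out to have positive expected excess.*
4. *If the sum of $\mathbb E_q\Lambda_t$ over the recorded rounds exceeds $\Gamma$, erase the record and restart.*

**Theorem 5.** *For $k$-OP and every horizon $T$, Mechanism 1 has dynamic regret*
$$\mathcal R^T=O\big(Wm(n+\mathcal P_\star^T)\log^3n\big)=O\big(Wm(n+\sqrt n\,\mathcal S_\star^T)\log^3n\big).$$

*Proof.* Each replacement in step 2 lowers the dimension, so there are at most $\binom m2+1\le m^2/2$ replacements. Hence $q(\mathcal V)\ge1/2$, and a recorded round contributes at most $2Wm^2\,\mathbb E_q\Lambda_t$ to the regret. Other rounds contribute nothing.

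The excess $f_t$ is affine in the co-membership vector. In a recorded round, $\mathcal V\cap\{f_t=0\}$ is therefore a proper affine subspace of $\mathcal V$. By step 2, $q(f_t>0)\ge1/m^2$, so $\mathbb E_q\Lambda_t\ge1/m^3$. Between restarts there are thus at most $m^3\Gamma+1\le T_0$ recorded rounds, and their total regret is at most $2Wm^2(\Gamma+3)$.

When a restart occurs, Lemma 5 shows that the recorded sequence is not calm. Every cost-minimal comparator must then have made more than $n$ moves since the previous restart. So there are at most $\mathcal P_\star^T/n$ restarts, and
$$\mathcal R^T\le2Wm^2(\Gamma+3)(1+\mathcal P_\star^T/n).$$
Finally, $\Gamma=O(\frac nm\log^3n)$. □

**Remark 3.** *By Theorem 1(2), the minimum of this bound and the trivial bound $Wm^2T$ is optimal up to the factor $\log^3n$, in both the initial term and the coefficient of the path-length. Mechanism 1 is computable, since it only requires solving a finite game, but it is not efficient. By Theorem 2(1), no polynomial-time learner has such a guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

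## 7 Conclusions and Future Work

We showed that the interaction term is not inherent to learning integral partitions. In polynomial time, it can be replaced by a term that is always sublinear, for any number and size of coalitions. With unrestricted computation, it can be removed. For $k$-OP, we determined the minimax regret against arbitrary comparators up to a constant, and against per-round optima up to a factor of $\log^3n$.

Several gaps remain. We did not prove that the power $1/2$ of the logarithm in our polynomial-time bound is optimal. By Theorem 3, any better deterministic offline solver would improve it. Our lower bounds require $\alpha\ge m$, and smaller coalitions should allow smaller regret. It would also be interesting to settle the logarithmic factor in Theorem 5 and to handle bandit feedback.
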